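# Sharp Roughness Thresholds for Fixed-Confidence Pure Random Search under Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under normal noise, pure random search needs infinite expected work per iteration if every acceptance decision must meet a prescribed error probability. We determine how far this obstruction extends, assuming that the noise is additive, with the same law at every point, and that the objective value of a random candidate has a bounded density. Over the bounded noise densities whose $L^2$ smoothness is exactly $s\in(0,1)$, finite expected work can be guaranteed if and only if $s<1/2$ when the density is known, and if and only if $s<1/4$ when it is unknown. It cannot be guaranteed for any $s$ by tests that see only paired differences. The negative results already hold for continuous densities arbitrarily close to the normal.

**Key words:** Distribution-free test, Global optimisation, Noisy objective function, Pure random search, Sequential analysis

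## 1. Introduction

This paper concerns the cost of applying pure random search (PRS) to the problem

$$\text{minimise } g(x) \text{ over } x\in S, \tag{P}$$

when the measurable function $g$ cannot be observed exactly. An evaluation at $x$ returns $g(x)+\xi$, and the errors $\xi$ are independent with a common law $F$. Candidate points are drawn independently from a distribution $\delta$, and $Z$ denotes one such point.

Alexander, Bulger, Calvin, Romeijn and Sherriff [1] considered settling each contest between incumbent and candidate by a sequential test of prescribed error probability. They called this *increasing confidence acceptance–rejection search* (ICARS). For normal noise and absolutely continuous $g(Z)$, they proved that every pass through its loop takes infinite expected work. Their proof pairs the evaluations and shows that resolving a gap $d$ costs at least a multiple of $1/|d|$, which just fails to be integrable. We ask for which noise laws this conclusion survives.

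Let $\varphi$ be the characteristic function of $F$. We say that $F$ has *index* $s$ if

$$M(\Omega)\equiv\int_0^\Omega\omega^2|\varphi(\omega)|^2\,d\omega\asymp\Omega^{2-2s}\qquad(\Omega\geqslant1).$$

The normal law has index $1$, the uniform $1/2$, and the $\chi^2_1$ law $0$. Any law with an atom has index $-1/2$. For $0<s<1$, let $\mathcal R_s$ be the class of laws with index $s$ and a bounded density $f$. Equivalently, $f$ is bounded and $\|f-f(\cdot-t)\|_2\asymp t^s$ as $t\downarrow0$. Put

$$\gamma(s)=\min\Big\{\frac{1+4s}{2},\ \frac{2+4s}{3}\Big\}.$$

The table summarises our results. Costs are worst cases over $\mathcal R_s$, up to logarithmic factors, and the last column assumes that $g(Z)$ has a bounded density.

| Available to the test | Cost of resolving a gap $d$ | Finite expected work throughout $\mathcal R_s$ |
|---|---|---|
| Both samples, and $F$ | $\lvert d\rvert^{-2s}$ | if and only if $s<1/2$ |
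| Both samples, but not $F$ | $\lvert d\rvert^{-\gamma(s)}$ | if and only if $s<1/4$ |
| Paired differences, and $F$ | at least $\lvert d\rvert^{-1}$ | for no $s$ |

The middle row is the main result. Its upper bound is attained by a single test, which is valid for every noise law and is not told $s$. Its lower bound applies even to tests that need only be valid on one explicit family of nearly normal densities.

Convergence and rates for noisy PRS with prescribed sample sizes are studied by Devroye [7], Chia and Glynn [5] and Zhou and Spall [14]. Ding, Rinaldi and Vicente [8] use sequential tests within direct search. We know of no earlier study of the scope of the negative result in [1]. For normal noise, the sharp order $d^{-2}\ln\ln(1/|d|)$ goes back to Farrell [9].

In statistics, it is classical that a known irregular density can be located unusually quickly [11]. The first row of the table uses only such classical methods. When the Fisher information is finite, ignorance of $F$ costs nothing asymptotically in estimating a two-sample shift [2, 13].

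The closest work to the middle row is that of Castillo and Cator [4]. They estimate the centre of an irregular symmetric signal in Gaussian white noise, and prove that ignorance of the signal slows the rate. Our index is the analogue of their condition on the growth of the truncated Fisher information, and we claim no priority for rates in that model. Compton and Valiant [6] show that the two-point testing rate for location is not nearly attainable over unknown symmetric unimodal densities. Here we obtain matching exponents for sampled noise, with an error guarantee under every law, and decide the finiteness of the work even at the critical indices.

Section 2 reduces the work of ICARS to the cost of one comparison. Section 3 constructs the tests, and Section 4 proves the lower bounds.

## 2. Algorithm

A *comparison test* is a sequential, possibly randomised, procedure applied to two points with unknown values $a\ne b$. It reads the evaluations $X_i=a+\xi_i$ and $Y_i=b+\xi_i'$, choosing at each step which point to evaluate. After $N$ evaluations it announces the sign of $d=b-a$.

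The test has *level* $\alpha$ *for* $F$ if, for all $a\neq b$, it stops almost surely and errs with probability at most $\alpha$. We always take $0<\alpha<1/2$. The test is *paired* if it sees only the differences $Y_i-X_i$.

**Increasing confidence acceptance–rejection search (ICARS)**

> *Step 0.* Draw $x_0$ from $\delta$ and put $k=0$.
>
> *Step 1.* Draw a candidate $z$ from $\delta$.
>
> *Step 2.* Apply a comparison test of level $\alpha_k$ to $x_k$ and $z$.
>
> *Step 3.* Let $x_{k+1}$ be the point that the test declares better.
>
> *Step 4.* Increase $k$ by one and go to Step 1.

The test may depend measurably on $k$, $x_k$ and $z$. In [1], Step 3 is phrased through sample means, as is natural for normal noise. The acceptance bounds stated there rest on the error probability of the test, so we let its verdict decide. If $g(Z)$ has no atoms and $\sum\alpha_k<\infty$, then almost surely only finitely many verdicts are wrong, and ICARS converges just as PRS does.

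Let $T_k$ be the expected number of evaluations in pass $k$, and let $D_k(x,z)$ be the same expectation given the two points. In this context $d=g(z)-g(x)$. Put

$$h(t)=\frac1{t\ln(1/t)},\qquad \bar d=\min\{|d|,1/16\}.$$

The positive constants $c,C$ may change from line to line. Translates of a law or function by $t$ are written $F_t$ or $f_t$. The Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Total variation distance is at most $H$, while $H^2$ is jointly convex and subadditive over products.

**THEOREM 2.1.**

(a) *If $g(Z)$ has a bounded density and $D_k\leqslant C_k(1+|d|^{-\beta})$ with $0<\beta<1$, then $T_k<\infty$.*

(b) *If $g(Z)$ has no atoms, there is a finite measure $\nu$ on $S\times S$, depending only on $g$ and $\delta$, such that*

$$T_k\geqslant2^{-k-1}\int D_k\,d\nu,\qquad \int_{0<|d|\leqslant t_0}h(|d|)\,d\nu=\infty\quad(0<t_0<1/e).$$

*Proof.* (a) The incumbent is one of $k+1$ points drawn from $\delta$, so its law is at most $(k+1)\delta$. It is independent of the candidate, and under $\delta\otimes\delta$ the gap $d$ has a bounded density.

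(b) Let $y_0$ and $y_1$ be a lower quartile and a median of $g(Z)$. Put $B=\{y_0\leqslant g\leqslant y_1\}$, and let $\nu$ be the restriction of $\delta\otimes\delta$ to $B\times B$.

Take a measurable $E\subseteq B$ and $k\geqslant1$. With probability $2^{-k}\delta(E)$, the first $k$ points drawn have values above $y_1$ and the next lies in $E$. That point is then accepted with probability at least $1/2$. Thus $\mathsf P[x_k\in E]\geqslant2^{-k-1}\delta(E)$, which also holds for $k=0$. This gives the first claim.

Divide $[y_0,y_1]$ into $O(1/t)$ intervals of length at most $t\leqslant 1$. By the Cauchy–Schwarz inequality and the absence of atoms, $\nu(0<|d|\leqslant t)\geqslant ct$. Hence

$$\int_{0<|d|\leqslant t_0}h(|d|)\,d\nu\geqslant c\int_0^{t_0}-t\,h'(t)\,dt=c\int_0^{t_0}\frac{\ln(1/t)-1}{t\ln^2(1/t)}\,dt=\infty.\qquad\square$$

**LEMMA 2.2.** *Suppose a test has level $\alpha$ for every law in a family carrying a probability measure $\pi$. Let $P_\pm$ be the law of the first $n$ evaluations at each point, averaged over $\pi$, when the values are $(a,a\pm d)$. Then, at the values $(a,a+d)$,*

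$$\int\mathsf P_F[N>n]\,d\pi(F)\geqslant1-2\alpha-\mathrm{TV}(P_+,P_-).$$

*For a paired test one may use instead the laws of the first $n$ differences.*

*Proof.* Consider the event that $N\leqslant n$ and the sign of $d$ is announced. It is determined by these observations and the randomisation of the test. Its probability is at most $\alpha$ under $P_-$, and at least $1-\alpha-\int\mathsf P_F[N>n]\,d\pi$ under $P_+$. $\square$

The argument of [1, Theorem 3.1] now takes the following general form.

**THEOREM 2.3.** *Suppose $H^2(F,F_t)\leqslant C|t|^\beta$ for small $t$, where $\beta>0$. Then every test of level $\alpha$ for $F$ has $\mathsf EN\geqslant c|d|^{-\beta}$ for $0<|d|\leqslant d_0$, with $c,d_0$ independent of the test and of $a$. If $\beta\geqslant1$ and $g(Z)$ has no atoms, then $T_k=\infty$ for all $k$.*

*For paired tests, it suffices that the law of $\xi'-\xi$ satisfy the hypothesis.*

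*Proof.* Use Lemma 2.2 with a single law and $n=\lfloor c|d|^{-\beta}\rfloor$. For small $c$,

$$\mathrm{TV}(P_+,P_-)\leqslant(Cn|2d|^\beta)^{1/2}\leqslant\tfrac12-\alpha.$$

Hence $\mathsf EN\geqslant(\frac12-\alpha)(n+1)$. Now apply Theorem 2.1(b). $\square$

In particular, every density of bounded variation forces infinite expected work, since then $H^2(f,f_t)\leqslant\|f-f_t\|_1\leqslant C|t|$. To go further we need the second description of the index.

**LEMMA 2.4.** *Let $0<s<1$, let $f$ be a bounded density, and put $\rho(t)=\|f-f_t\|_2^2$. Then $f$ has index $s$ if and only if $\rho(t)\asymp t^{2s}$ as $t\downarrow0$. In that case $\rho(t)\asymp\min\{|t|,1\}^{2s}$ for all $t$.*

*Proof.* By Plancherel's theorem, $\rho(t)=\frac2\pi\int_0^\infty(1-\cos\omega t)|\varphi|^2d\omega$. Thus, for $t,\Omega>0$,

$$ct^2M(1/t)\leqslant\rho(t)\leqslant Ct^2M(\Omega)+C\int_\Omega^\infty|\varphi|^2\,d\omega. \tag{1}$$

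Either hypothesis gives $M(\Omega)\leqslant C\Omega^{2-2s}$ for $\Omega\geqslant1$. Summing over dyadic intervals then bounds the last integral by $C\Omega^{-2s}$.

If $f$ has index $s$, take $\Omega=1/t$ in (1). Conversely, if $\rho(t)\asymp t^{2s}$, take $t=\lambda/\Omega$ with $\lambda$ a large constant. This gives $M(\Omega)\geqslant c\Omega^{2-2s}$ for large $\Omega$, and hence for all $\Omega\geqslant1$, since $M(1)>0$.

Finally, $\rho$ is even, continuous and positive away from zero, and has a positive limit at infinity. $\square$

## 3. Implementing ICARS with Finite Expected Work

### 3.1. KNOWN NOISE LAW

When $F$ is known, the two values can be estimated separately.

**THEOREM 3.1.** *For each $F\in\mathcal R_s$ and each $\alpha$ there is a test of level $\alpha$ for $F$ with $\mathsf EN\leqslant C\bar d^{-2s}\ln(1/\bar d)$. Hence, if $s<1/2$ and $g(Z)$ has a bounded density, ICARS can be implemented with every $T_k$ finite.*

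*Proof.* Choose $\ell$ with $\mathsf P[|\xi|\leqslant\ell]\geqslant3/4$. Given $X_1,\dots,X_n$, let $\hat a$ maximise $\sum_if(X_i-\theta)$ over those $\theta\in n^{-1/(2s)}\mathbb Z$ within $\ell+1$ of the sample median.

Let $\theta_0$ be a lattice point nearest to $a$, so that $\rho(\theta_0-a)\leqslant C/n$. Except with probability $e^{-n/8}$, the median is within $\ell$ of $a$. In that case $\theta_0$ is eligible, and all eligible points are among the $O(n^{1/(2s)})$ lattice points within $2\ell+1$ of $a$.

The variable $V=f(X_1-\theta_0)-f(X_1-\theta)$ satisfies

$$|V|\leqslant\|f\|_\infty,\qquad \mathsf EV=\tfrac12\big(\rho(\theta-a)-\rho(\theta_0-a)\big),\qquad \mathsf EV^2\leqslant\|f\|_\infty\,\rho(\theta-\theta_0).$$

If $\rho(\theta-a)\geqslant4\rho(\theta_0-a)$, then $\mathsf EV\geqslant\frac38\rho(\theta-a)$ and $\rho(\theta-\theta_0)\leqslant\frac94\rho(\theta-a)$. By Bernstein's inequality, $\theta$ then scores at least as well as $\theta_0$ with probability at most $e^{-cn\rho(\theta-a)}$.

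Put $e_n=(C_1n^{-1}\ln n)^{1/(2s)}$ with $C_1$ large. Lemma 2.4 and a union bound give $\mathsf P[|\hat a-a|>e_n]\leqslant n^{-2}$ for large $n$.

For $n=2^m$, $m=m_1,m_1+1,\dots$, estimate $a$ and $b$ from fresh samples. Announce the sign of $\hat b-\hat a$ as soon as $|\hat b-\hat a|>2e_n$. The error probability is at most $2\sum_{m\geqslant m_1}4^{-m}$, which is below $\alpha$ for large $m_1$. Once $4e_n<|d|$, stage $m$ fails to stop with probability at most $2\cdot4^{-m}$. Summing the stage costs $2^{m+1}$ gives the bound, and Theorem 2.1(a) gives the last claim. $\square$

### 3.2. UNKNOWN NOISE LAW

When $F$ is unknown, we slide one sample along the other and discard the shifts at which they do not match. Inverting a two-sample statistic in this way follows Hodges and Lehmann [10]. To exploit the fine structure of the noise we use the odd kernels

$$K_\Omega(x)=\int_0^\Omega\omega\sin(\omega x)\,d\omega.$$

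They measure the slope of a band-limited cross-correlation, a two-sample counterpart of the cumulated periodogram in [4].

A *block* at stage $m$ consists of $n=2^m$ fresh evaluations of each point. It yields $2m+3$ statistics, each a function of a trial shift $\tau$:

$$\frac1{n^2}\sum_{i,j=1}^nK(Y_i-X_j-\tau),\qquad K\in\{\operatorname{sgn},K_1,K_2,K_4,\dots,K_{2^{2m-1}}\},$$

$$\min_iY_i-\min_iX_i-\tau,\qquad \max_iY_i-\max_iX_i-\tau.$$

Let $L_m=\lceil8\ln(m(m+1)(2m+3)/\alpha)\rceil$.

**Shift elimination test (SET)**

> *Step 0.* Put $m=1$.
>
> *Step 1.* Collect $L_m$ blocks. Call $\tau$ *too small* if some one statistic is positive at $\tau$ in at least three quarters of these blocks. Define *too large* in the same way with "negative".
>
> *Step 2.* If every $\tau\leqslant0$ is too small, announce $d>0$ and stop. Otherwise, if every $\tau\geqslant0$ is too large, announce $d<0$ and stop.
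>
> *Step 3.* Increase $m$ by one and go to Step 1.

The sign statistic disposes of all $\tau$ outside a bounded interval, and each statistic is analytic or a step function. So Step 2 involves only finitely many sign changes. As in [1], we count only function evaluations as work.

**THEOREM 3.2.** *SET has level $\alpha$ for every law $F$. Moreover*

$$\mathsf EN\leqslant C\,\bar d^{-\beta}\big(\ln\ln(1/\bar d)+\ln(1/\alpha)\big),$$

*with $C$ depending only on $F$ and $\beta$, in each of the following cases.*

(i) *$F\in\mathcal R_s$ and $\beta=\gamma(s)$. For $0<s\leqslant1/4$, index $s$ alone suffices.*

(ii) *$F$ has index $s\leqslant0$, and $\beta>1/2$.*

(iii) *The support of $F$ has a least or a greatest point, $\beta>0$, and the mass within distance $t$ of that point is at least $ct^\beta$ for $0<t\leqslant1$.*

*Proof.* At $\tau=d$, each statistic is a function of the errors which changes sign when the two error vectors are exchanged. So it is positive with probability at most $1/2$, and likewise negative. If $d<0$, a wrong announcement requires $\tau=d$ to be called too small at some stage. By Hoeffding's inequality, this has probability at most

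$$\sum_{m\geqslant1}(2m+3)e^{-L_m/8}\leqslant\alpha.$$

The case $d>0$ is symmetric.

*Reduction to one block.* To bound the cost, assume by symmetry that $d>0$. Regard the statistics as functions of $u=d-\tau$, so that $\tau\leqslant0$ implies $u\geqslant\bar d$. Given $n_0\geqslant1$, say that a statistic *serves* an interval if, in one block, it is positive on the whole interval with probability at least $1-\sqrt{n_0/n}$.

Suppose that, at each stage with $n\geqslant n_0$, the set $[\bar d,\infty)$ is covered by at most $2m+3$ served intervals. If the stage fails to stop, then for one of these intervals more than a quarter of the blocks fail. Let $m_0$ be the least integer with $2^{m_0}\geqslant3^8n_0$. Since $2m+3\leqslant e^{L_m/8}$ and $L_m\geqslant16$, a stage $m\geqslant m_0$ fails to stop with probability at most

$$(2m+3)\,2^{L_m}(n_0/n)^{L_m/8}\leqslant(3^8n_0/n)^{L_m/8}\leqslant4^{-(m-m_0)}.$$

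Stage $m$ costs $2^{m+1}L_m$ evaluations, so

$$\mathsf EN\leqslant C2^{m_0}L_{m_0}\leqslant Cn_0\big(\ln\ln(16n_0)+\ln(1/\alpha)\big). \tag{2}$$

It remains to find $n_0$.

*The monotone statistics.* The sign statistic is nondecreasing in $u$. At $u=t>0$ its mean is at least $\mathsf P[|\xi-\xi'|<t]>0$, and its variance is at most $3/n$. By Chebyshev's inequality it serves $[t,\infty)$, with $n_0$ depending only on $F$ and $t$. Taking $t=\bar d$ shows that SET stops almost surely for every $F$.

In case (iii), suppose the support has least point $y$. The difference of minima is positive on $[\bar d,\infty)$ whenever $\min_i\xi_i\leqslant y+\bar d/2$. This fails with probability at most $\exp(-cn\bar d^{\beta})$, so $n_0=C\bar d^{-\beta}$ suffices. A greatest point is handled by the maxima.

*The kernel statistics.* Let $v>0$ and $2v\Omega\leqslant1$, write $M=M(\Omega)$, and put

$$U(u)=n^{-2}\sum_{i,j}K_\Omega(\xi_i'-\xi_j+u).$$

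Since $\sin x\geqslant x/2$ on $[0,1]$,

$$\mathsf EU(u)=\int_0^\Omega\omega|\varphi(\omega)|^2\sin(\omega u)\,d\omega\geqslant\tfrac12vM\qquad(v\leqslant u\leqslant2v). \tag{3}$$

To bound the fluctuations, let $V$ be any random variable, with characteristic function $\varphi_V$, and let $p\in L^2[-\Omega,\Omega]$. Expanding the square and using $2|p(\omega)p(\omega')|\leqslant|p(\omega)|^2+|p(\omega')|^2$ gives

$$\mathsf E\Big|\int_{-\Omega}^\Omega p(\omega)e^{i\omega V}d\omega\Big|^2\leqslant\|p\|_2^2\int_{-2\Omega}^{2\Omega}|\varphi_V|. \tag{4}$$

If $V$ has a bounded density $f_V$, Plancherel's theorem gives the alternative bound $2\pi\|f_V\|_\infty\|p\|_2^2$. Accordingly put

$$A=\int_{-2\Omega}^{2\Omega}|\varphi|^2,\qquad\Lambda=\min\{2\sqrt{\Omega A},\ 2\pi\|f\|_\infty\},$$

omitting the second entry if $F$ has no bounded density.

Both $K_\Omega(x+u)$ and $K_\Omega'(x+u)/\Omega$ have the form $\Gamma(x)=\int_{-\Omega}^\Omega p(\omega)e^{i\omega x}d\omega$ with $|p(\omega)|\leqslant|\omega|$. By (4) with $V=\xi'-\xi$, we have $\mathsf E\Gamma(\xi'-\xi)^2\leqslant\Omega^3A$.

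Averaging $\Gamma(\xi'-\xi)$ over either error multiplies $p$ by $\varphi$ or its conjugate, and $\|p\varphi\|_2^2\leqslant2M$. So the same bounds with $V=\pm\xi$ show that each of the two conditional means has second moment at most $2M\Lambda$. Terms of the double sum with no index in common are independent. Therefore $U(u)$ and $U'(u)/\Omega$ both have variance at most

$$\sigma^2=\frac{4M\Lambda}{n}+\frac{\Omega^3A}{n^2}.$$

Integrating the derivative from $v$ gives

$$\mathsf E\sup_{[v,2v]}|U-\mathsf EU|\leqslant\sigma+v\Omega\sigma\leqslant2\sigma.$$

By (3) and Markov's inequality, $U$ fails to be positive on $[v,2v]$ with probability at most $\min\{1,4\sigma/(vM)\}\leqslant9\sqrt{n_*/n}$, where

$$n_*=\frac{\Lambda}{v^2M}+\frac{\Omega^{3/2}\sqrt A}{vM}.$$

*Choice of frequencies.* Cover $[\bar d,1]$ by the intervals $[v,2v]$ with $v=2^{-l}$ and $1\leqslant l\leqslant\lceil\log_2(1/\bar d)\rceil$. The sign statistic serves $[1,\infty)$ with $n_0$ depending only on $F$.

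Dyadic summation of the index condition shows that $A$ is bounded if $s>0$, and that $A\leqslant C\Omega^{-2s}\ln(2\Omega)$ if $s\leqslant0$.

If $s\leqslant1/4$, take $\Omega=1/(2v)$ and use $\Lambda\leqslant2\sqrt{\Omega A}$. Then

$$n_*\leqslant C\Omega^{1/2+2s}\sqrt A\leqslant Cv^{-\beta}.$$

If $s>1/4$, take $\Omega=2^{\lfloor2(l-1)/3\rfloor}\asymp v^{-2/3}$ and use $\Lambda\leqslant2\pi\|f\|_\infty$. Then

$$n_*\leqslant C\big(v^{-2}\Omega^{2s-2}+v^{-1}\Omega^{2s-1/2}\big)\leqslant Cv^{-(2+4s)/3}.$$

In cases (i) and (ii) we may thus take $n_0=C\bar d^{-\beta}$ with $C\geqslant 1$. As $\beta>1/2$, the condition $n\geqslant n_0$ forces $l\leqslant2m$. So all the required kernels are available, and there are at most $2m+1$ intervals. Now (2) completes the proof. $\square$

**COROLLARY 3.3.** *Suppose $g(Z)$ has a bounded density. ICARS with SET has every $T_k$ finite whenever $F$ has index $s<1/4$, or satisfies* (iii) *with $\beta<1$. For centred gamma, Weibull or beta noise, finite expected work is achievable if and only if the noise density is unbounded.*

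*Proof.* The first claim follows from Theorems 3.2 and 2.1(a). In the three named families, an unbounded density satisfies (iii) with $\beta<1$. A bounded one has bounded variation, so Theorem 2.3 applies. $\square$

## 4. Limits on Any Implementation

### 4.1. A FAMILY OF NEARLY NORMAL DENSITIES

We perturb the standard normal density $f^\circ$ by bumps with random signs. This device is standard in nonparametric lower bounds [3, 12], and smoothness $1/4$ is also the known elbow for estimating $\int f^2$ [3]. We need bumps at all scales at once, because a single density must make many sizes of gap expensive.

Fix $0<s<1$ and $0<\kappa\leqslant1/4$. Let $\psi\not\equiv0$ be smooth and supported in $[3/8,5/8]$, with $|\psi|\leqslant1$ and $\int\psi=\int x\psi=0$. Choose an integer $q\geqslant2$ such that

$$\frac{\|\psi'\|_2}{q^{1-s}-1}+\frac{2\|\psi\|_2}{q^s-1}\leqslant\|\psi\|_2. \tag{5}$$

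Put $r_j=q^{-j}$, and choose $\eta>0$ with $\eta\sum_{j\geqslant1}r_j^s\leqslant\kappa f^\circ(2)$. For signs $\varepsilon_{j,i}=\pm1$, define

$$w_{j,i}(x)=\eta r_j^s\,\psi(x/r_j-i),\qquad W_j=\sum_{i=0}^{q^j-1}\varepsilon_{j,i}w_{j,i},\qquad W=\sum_{j\geqslant1}W_j,\qquad f=f^\circ+W.$$

Let $\mathcal F_s$ be the family of all these $f$, and let $\pi$ make the signs independent and uniform. Each $f$ is a continuous density with mean zero, and $|f/f^\circ-1|\leqslant\kappa$ everywhere.

**LEMMA 4.1.** *Every $f\in\mathcal F_s$ lies in $\mathcal R_s$ and satisfies $H^2(f,f_t)\leqslant C|t|^{2s}$ for $|t|\leqslant1/4$.*

*Proof.* We have $\|W_j\|_2=\eta r_j^s\|\psi\|_2$ and $\|W_j'\|_2=\eta r_j^{s-1}\|\psi'\|_2$. Therefore

$$\|W-W_t\|_2\leqslant\sum_j\min\{2\|W_j\|_2,\ |t|\,\|W_j'\|_2\}\leqslant C|t|^s.$$

This gives $\|f-f_t\|_2\leqslant C|t|^s$. Since $W$ is supported in $[0,1]$ and $\int(f^\circ-f^\circ_t)^2/f^\circ=e^{t^2}-1$, it also gives

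$$H^2(f,f_t)\leqslant\tfrac43\int(f-f_t)^2/f^\circ\leqslant C|t|^{2s}.$$

If $r_j/4\leqslant t\leqslant r_j/2$, then $W_j$ and its translate have essentially disjoint supports. Their difference has norm $\sqrt2\,\eta r_j^s\|\psi\|_2$. By (5), the other levels contribute at most $\eta r_j^s\|\psi\|_2$, and $f^\circ$ contributes $O(r_j)$. So $\|f-f_t\|_2\geqslant cr_j^s$ for large $j$.

For general small $t>0$, choose $j$ with $r_{j+1}/4<t\leqslant r_j/4$. Some multiple $lt$ with $l\leqslant q$ lies in $[r_j/4,r_j/2]$, and $\|f-f_{lt}\|_2\leqslant l\|f-f_t\|_2$. Thus $\|f-f_t\|_2\geqslant ct^s$, and Lemma 2.4 applies. $\square$

### 4.2. KNOWN NOISE LAW AND PAIRED TESTS

**THEOREM 4.2.** *Suppose $g(Z)$ has no atoms.*

(a) *For each $f\in\mathcal F_s$, every test of level $\alpha$ for $f$ has $\mathsf EN\geqslant c|d|^{-2s}$ for small $d$. If $s\geqslant1/2$, every implementation of ICARS has $T_k=\infty$ for all $k$.*

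(b) *For every $s\in(0,1)$ and $\pi$-almost every $f\in\mathcal F_s$, every paired test of level $\alpha$ for $f$ has $\mathsf EN\geqslant c/|d|$ for small $d$. Every implementation by paired tests then has $T_k=\infty$ for all $k$.*

*Proof.* Part (a) follows from Lemma 4.1 and Theorem 2.3.

For (b), write $\check W(x)=W(-x)$. The density of $\xi'-\xi$ is $f^*=G+V$, where

$$G=f^\circ*(f^\circ+W+\check W),\qquad V=W*\check W.$$

Here $G'$ is integrable, $V$ is supported in $[-1,1]$, and $f^*\geqslant\frac9{16}f^\circ*f^\circ$. Use $(\sqrt y-\sqrt{y'})^2\leqslant\min\{|y-y'|,(y-y')^2/y\}$, and split the line according to which of $|G-G_t|$ and $|V-V_t|$ is larger. For $|t|\leqslant1$ this gives

$$H^2(f^*,f^*_t)\leqslant2\|G-G_t\|_1+C\|V-V_t\|_2^2\leqslant C|t|\Big(1+\int|\omega|\,|\hat W(\omega)|^4d\omega\Big).$$

The last step uses Plancherel's theorem and $1-\cos x\leqslant|x|$.

By independence of the signs and the rapid decay of $\hat\psi$,

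$$\mathsf E_\pi|\hat W(\omega)|^4\leqslant3\Big(\eta^2\sum_jr_j^{1+2s}|\hat\psi(r_j\omega)|^2\Big)^2\leqslant C(1+|\omega|)^{-2-4s}.$$

So the integral is finite almost surely, and Theorem 2.3 applies with $\beta=1$. $\square$

### 4.3. UNKNOWN NOISE LAW

Moving a faint bump is much harder to detect when its sign is unknown. The next lemma quantifies this.

Let $\lambda$ be a finite measure, and let $\|\cdot\|$ be the norm of $L^2(\lambda)$. For $|u|\leqslant1/2$, let $P_u$ be the law of the Poisson process with intensity $(1+u)\lambda$, and put $Q_u=(P_u+P_{-u})/2$. We use two standard facts. The squared Hellinger distance between two Poisson processes is at most that between their intensities. Also, under $P_0$, the product of a bounded function $y$ over the points of the process has mean $\exp\int(y-1)\,d\lambda$.

**LEMMA 4.3.** *If $|u|,|v|\leqslant1/2$ and $\|u\|,\|v\|\leqslant R$, then*

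$$H^2(Q_u,Q_v)\leqslant C\min\{1,R^2\}\,\|u-v\|^2,$$

*where $C$ is an absolute constant.*

*Proof.* Convexity and the first fact give $H^2(Q_u,Q_v)\leqslant\|u-v\|^2$. We may therefore assume $R<1$.

The density of $P_u$ with respect to $P_0$ is $\mathcal E_u=e^{-\int u\,d\lambda}\prod(1+u)$, the product being over the points. Put $\chi=(1-u^2)^{-1/2}$, so that $1\leqslant\chi\leqslant1+u^2$. The density of $Q_u$ satisfies

$$\mathcal D_u=\tfrac12(\mathcal E_u+\mathcal E_{-u})\geqslant(\mathcal E_u\mathcal E_{-u})^{1/2}=\prod\chi^{-1}.$$

Hence

$$H^2(Q_u,Q_v)\leqslant\mathsf E_0\Big[(\mathcal D_u-\mathcal D_v)^2\prod\chi\Big]. \tag{6}$$

Write $\ell(y)=\int y(\chi-1)\,d\lambda$ and $\langle y,z\rangle=\int yz\chi\,d\lambda$. With independent uniform signs $\varepsilon,\varepsilon'$, the second fact gives

$$\mathsf E_0\Big[\mathcal D_y\mathcal D_z\prod\chi\Big]=e^{\int(\chi-1)d\lambda}\,\mathsf Ee^{\Psi},\qquad\Psi=\varepsilon\ell(y)+\varepsilon'\ell(z)+\varepsilon\varepsilon'\langle y,z\rangle.$$

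The first factor is at most $e^{R^2}\leqslant e$.

Put $\Delta=u-v$, $y=v+\theta\Delta$ and $z=v+\theta'\Delta$. The right side of (6) is a mixed second difference in $(\theta,\theta')$ over the unit square. It therefore equals

$$e^{\int(\chi-1)d\lambda}\int_0^1\!\!\int_0^1\mathsf E\Big[\big(\varepsilon\varepsilon'\langle\Delta,\Delta\rangle+\partial_\theta\Psi\,\partial_{\theta'}\Psi\big)e^\Psi\Big]\,d\theta\,d\theta'.$$

Since $\|y\|,\|z\|,\|\chi-1\|\leqslant R$ and $\chi\leqslant2$, we have

$$|\Psi|\leqslant4R^2,\qquad|\partial_\theta\Psi|,\ |\partial_{\theta'}\Psi|\leqslant3R\|\Delta\|,\qquad\langle\Delta,\Delta\rangle\leqslant2\|\Delta\|^2.$$

Finally, $|\mathsf E\,\varepsilon\varepsilon'e^\Psi|=|\mathsf E\,\varepsilon\varepsilon'(e^\Psi-1)|\leqslant4e^4R^2$. The integrand is thus at most $17e^4R^2\|\Delta\|^2$. $\square$

Define $n_s(t)=t^{-\gamma(s)}$ for $s\ne1/4$, and $n_{1/4}(t)=h(t)$. Let $\mathcal G_J$ be the $\sigma$-field generated by the signs at levels $j\leqslant J$.

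**THEOREM 4.4.** *Given $\mathcal F_s$ and $\alpha$, there are $c>0$ and numbers $d_J>0$, $J\geqslant0$, with the following property. If a test has level $\alpha$ for every member of $\mathcal F_s$, then for all $a$, all $J$ and $0<|d|\leqslant d_J$,*

$$\mathsf E_\pi\big(\mathsf P_f[N>c\,n_s(|d|)]\ \big|\ \mathcal G_J\big)\geqslant\tfrac12-\alpha.$$

*Proof.* Fix the signs at levels up to $J$. For $0<|t|\leqslant1/4$, consider two independent Poisson processes with intensities $nf$ and $nf_t$, viewed as one process on two copies of $\mathbb R$. Let $\mathbf P_t$ be its law averaged over the remaining signs, and define $\mathbf P_0$ likewise.

We pass from $\mathbf P_0$ to $\mathbf P_t$ by moving one level at a time. Let $\mathbf P^{(j)}$ be the averaged law when the second intensity is $nf^{(j)}$, where

$$f^{(j)}=\Big(f^\circ+\sum_{l\leqslant j}W_l\Big)(\cdot-t)+\sum_{l>j}W_l.$$

Conditioning on all the signs and using convexity gives

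$$H^2(\mathbf P_0,\mathbf P^{(J)})\leqslant n\sup_f\int(f^{(J)}-f)^2/f\leqslant C_Jnt^2.$$

Also $H(\mathbf P^{(j)},\mathbf P_t)\to0$ as $j\to\infty$, since $\|f^{(j)}-f_t\|_1\to0$ uniformly in the signs.

*Moving one level.* Let $j>J$, write $r=r_j$, and condition on all signs outside level $j$. Deleting level $j$ from both copies leaves the same intensity $\lambda$ for $\mathbf P^{(j-1)}$ and $\mathbf P^{(j)}$. On each copy of $[-1/4,5/4]$, the density of $\lambda$ is at least $\frac34nf^\circ(2)$.

The two full intensities are $(1+\sum_i\varepsilon_{j,i}u_i)\lambda$ and $(1+\sum_i\varepsilon_{j,i}v_i)\lambda$. Here $u_i\lambda$ has density $nw_{j,i}$ on both copies, while $v_i\lambda$ has density $nw_{j,i}$ on the first and $nw_{j,i}(\cdot-t)$ on the second. Thus $|u_i|,|v_i|\leqslant1/3$, and

$$\|u_i\|^2,\ \|v_i\|^2\leqslant Cnr^{1+2s},\qquad\|u_i-v_i\|^2\leqslant Cnt^2r^{2s-1}.$$

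If $r\geqslant4|t|$, both $u_i$ and $v_i$ are supported in the two copies of the cell $[ir,(i+1)r)$. Both conditional laws are then products over the $1/r$ cells, with a common factor outside them. Lemma 4.3 and convexity give

$$H^2(\mathbf P^{(j-1)},\mathbf P^{(j)})\leqslant Ct^2\min\{nr^{2s-2},\ n^2r^{4s-1}\}.$$

If $r<4|t|$, compare each conditional law with the Poisson process of intensity $\lambda$. The $u_i$ have disjoint supports, and so do the $v_i$. Each comparison therefore factorises, and Lemma 4.3 with one function zero gives

$$H^2(\mathbf P^{(j-1)},\mathbf P^{(j)})\leqslant Cr^{-1}(nr^{1+2s})^2=Cn^2r^{1+4s}.$$

*Summing the levels.* By the triangle inequality,

$$H(\mathbf P_0,\mathbf P_t)\leqslant C_J\sqrt n\,|t|+C|t|\sum_{r_j\geqslant4|t|}\min\{\sqrt n\,r_j^{s-1},\ nr_j^{2s-1/2}\}+Cn|t|^{2s+1/2}, \tag{7}$$

where $C$ does not depend on $J$. The middle term is at most a constant times

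$$n|t|^{2s+1/2}\ \ (s<\tfrac14),\qquad n|t|\ln(1/|t|)\ \ (s=\tfrac14),\qquad|t|\,n^{3/(2+4s)}\ \ (s>\tfrac14).$$

In the last case we split the sum into two geometric series at $r=n^{-1/(1+2s)}$, where the entries of the minimum agree.

*Returning to fixed samples.* Take $n=\lfloor c\,n_s(|d|)\rfloor$, and apply (7) with $2n$ in place of $n$ and $t=-2d$. The last two terms total at most $C(c+c^{1/\gamma(s)})$. Choose $c$, independently of $J$, to make this at most $\frac12(\frac12-\alpha)$. The first term tends to zero with $d$, because $\gamma(s)<2$.

The two Poisson counts have mean $2n$ whatever the signs. By Chebyshev's inequality, both are at least $n$ except with probability $4/n$. On that event, selecting $n$ points of each process in random order yields, given $f$, independent samples from the two densities.

Subtracting $a$ from the $X_i$ and $a+d$ from the $Y_i$ turns the two situations of Lemma 2.2 into sampling from $(f,f)$ and from $(f,f_{-2d})$. Hence, for small enough $|d|$,

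$$\mathrm{TV}(P_+,P_-)\leqslant H(\mathbf P_0,\mathbf P_{-2d})+8/n\leqslant\tfrac12-\alpha.$$

Lemma 2.2, applied to the conditional law of the signs, finishes the proof. $\square$

An infinite average over $\mathcal F_s$ would not show that any one density has infinite expected work. The conditioning in Theorem 4.4 allows us to prove that almost all do.

**THEOREM 4.5.**

(a) *Suppose a test has level $\alpha$ throughout $\mathcal F_s$, and fix $a$. For $\pi$-almost every $f$,*

$$\limsup_{d\to0}\frac{\mathsf E_fN}{n_s(|d|)}>0.$$

(b) *Let $1/4\leqslant s<1$, and suppose $g(Z)$ has no atoms. Consider any implementation of ICARS whose tests have their prescribed levels throughout $\mathcal F_s$. For $\pi$-almost every $f$, it has $T_k=\infty$ for all $k$.*

*Proof.* Suppose that functions $\zeta_m:\mathcal F_s\to[0,1]$ satisfy

$$\liminf_{m\to\infty}\mathsf E_\pi(\zeta_m\mid\mathcal G_J)\geqslant\tfrac12-\alpha\quad\text{for every }J. \tag{8}$$

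Let $E$ be the event that $\zeta_m$ does not tend to zero. Since $\limsup\zeta_m\leqslant1_E$, the reverse Fatou lemma gives $\pi(E\mid\mathcal G_J)\geqslant\frac12-\alpha$. By Lévy's zero–one law, the left side tends to $1_E$ almost surely. Hence $\pi(E)=1$.

For (a), take $\zeta_m(f)=\mathsf P_f[N>c\,n_s(1/m)]$ at $d=1/m$. Theorem 4.4 gives (8), and $\mathsf E_fN\geqslant c\,n_s(1/m)\zeta_m(f)$.

For (b), fix $k$ and put $\alpha=\alpha_k$. By Theorem 2.1(b), for $m\geqslant3$ we can choose $t_m>0$ such that

$$I_m=\int_{t_m\leqslant|d|\leqslant1/m}h(|d|)\,d\nu\geqslant m.$$

With $N$ the cost of the test applied to $(x,z)$ in pass $k$, set

$$\zeta_m(f)=\frac1{I_m}\int_{t_m\leqslant|d|\leqslant1/m}h(|d|)\,\mathsf P_f[N>c\,h(|d|)]\,d\nu.$$

As $s\geqslant1/4$, we have $h\leqslant n_s$ on $(0,1/e)$. The constants in Theorem 4.4 do not depend on the test or on $a$, so (8) holds. Theorem 2.1(b) gives

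$$T_k\geqslant2^{-k-1}c\,m\,\zeta_m(f)\qquad\text{for every }m\geqslant 3.$$

Thus $T_k=\infty$ whenever $\zeta_m(f)$ does not tend to zero. Intersecting these events over $k$ completes the proof. $\square$

## 4. Conclusion

The infinite expected work of ICARS depends on the roughness of the noise and on what the test knows. For additive noise in $\mathcal R_s$ and objective values with a bounded density, the threshold is $s=1/2$ for a known law and $s=1/4$ for an unknown one. Both critical cases fall on the infinite side. For $1/4\leqslant s<1/2$, each density in $\mathcal F_s$ admits its own implementation with finite expected work, yet any implementation valid for the whole family has infinite expected work on almost every member.

These thresholds concern whole classes and do not classify every individual law. Our upper and lower bounds for a comparison under unknown noise differ by a factor $\ln\ln(1/|d|)$, and by a further logarithm at $s=1/4$. This gap does not affect either threshold. Noise whose law varies over $S$ is not covered.
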